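# Trading Battery for Drones in Online Drone Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In truck-based last-mile delivery, each customer request occupies a drone for a time interval and consumes part of its battery. Requests appear online and are assigned at launch. Jana et al. gave a 2.7-competitive algorithm for minimizing the number of drones. We study how much extra battery an online dispatcher needs to match, or nearly match, the optimal fleet.

For a fixed fleet of $m$ drones, the optimal competitive ratio for the largest battery consumption is exactly $m$ for deterministic algorithms. For randomized algorithms against an oblivious adversary it is $\Theta(\sqrt{m\log m})$, and launching a uniformly random idle drone attains this bound.

We then let the fleet grow online, with batteries $b$ times as large as those of the optimum. The optimal asymptotic ratio for the number of drones is $1+\Theta(1/b)$ for deterministic algorithms as $b\to\infty$. For randomized algorithms it lies between $1+\Omega(1/b^2)$ and $1+O(\log^3 b/b^2)$, and the upper bound is attained in polynomial time.

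## 1 Introduction

Drones can reach customers quickly, but their batteries limit the work they can do. Murray and Chu [16] therefore proposed using a truck as a moving base. Once the truck's route and the launch and rendezvous points are fixed, a delivery is described by a time interval and a battery cost. Betti Sorbelli et al. [5] studied the profit obtainable by a given fleet in this model. Jana and Mandal [12, 13] studied the number of drones needed to serve every customer. The latter problem is bin packing with an interval conflict graph. Epstein and Levin [9] gave a $7/3$-approximation for it, and a 4.7-competitive algorithm for intervals arriving in arbitrary order. Jana et al. [11] introduced *online drone scheduling*, in which intervals are assigned in order of launch. Their algorithms give each request the smallest identifier not in use and pack the requests of each identifier separately. The ratio is 3 with next-fit and 2.7 with first-fit.

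We ask whether larger batteries can remove this overhead. Without time conflicts the answer is simple: by Graham's list scheduling [10], twice the capacity suffices to match the optimal number of bins. See Csirik and Woeginger [8] for resource augmentation in bin packing. Time conflicts add a new difficulty, because a cheap request can keep a fully charged drone away from the truck while expensive requests arrive.

For a fixed fleet, the question is an online version of makespan scheduling with incompatible jobs [6]. It resembles restricted assignment, whose competitive ratio is $\Theta(\log m)$ [2]. Here, however, the set of available machines depends on the algorithm's own past choices. Another relative is wear leveling in flash memory, where Ben-Aroya and Toledo [4] separated deterministic from randomized algorithms. Their algorithms can move stored data, whereas a request in flight cannot change drones. We know of no earlier tight bounds for either problem studied below.

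### 1.1 Our Contribution

All randomized bounds are against an oblivious adversary.

- We determine the competitive ratio for minimizing the largest battery consumption on $m$ drones. It is exactly $m$ for deterministic algorithms and $\Theta(\sqrt{m\log m})$ for randomized ones (Theorem 1). The randomized algorithm needs neither the costs nor advance knowledge of landing times.
- For online drone scheduling with batteries $b>1$ times as large, we show that the optimal deterministic asymptotic ratio is between $1+1/b$ and $1+1/(b-1)$ (Theorem 2).
- We show that randomization nearly squares this excess. The optimal randomized asymptotic ratio is at least $1+1/(3b^2)$, and is at most $1+O(\log^3b/b^2)$ as $b\to\infty$ (Theorems 3 and 4). The algorithm runs in polynomial time and does not know the optimum.
- For $b=1$, we show that no randomized algorithm has ratio below 2 (Theorem 3). We do not improve the upper bound for $b=1$.

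The main tool is Lemma 2. Under random assignment, the distribution of one drone's location evolves by repeated averaging, as in the averaging process [1]. We compare this evolution with an optimal schedule through a potential that weights coordinates by their rank. Potentials on sorted coordinates are familiar from averaging systems [7]. The matching lower bound is inspired by countercurrent heat exchange [15]. The offline drones stream through a region of expensive requests, while the online drones can only diffuse out of it.

### 1.2 Preliminaries

Request $i$ has an interval $I_i=[l_i,r_i]$ and a cost $c_i\ge0$. As in [11], all endpoints are distinct, and the cost is not determined by the interval. The request is revealed by time $l_i$ and is assigned irrevocably at that time. In our lower bounds it is revealed at time $l_i$, together with $r_i$ and $c_i$.

A *schedule* assigns requests to drones so that the intervals of each drone are disjoint. The *load* of a drone is the total cost of its requests. When all costs are at most 1, $\mathrm{OPT}$ denotes the fewest drones in a schedule with all loads at most 1. We write $z^+=\max\{z,0\}$.

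Launches and landings are called *events*. In the upper bound proofs we number the events $1,2,\dots$ in time order and identify $l_i,r_i$ with their numbers. Let $a_e$ be the number of requests in flight just after event $e$, with $a_0=0$.

**Organization:** Section 2 analyzes the random choice of identifiers. Section 3 treats the fixed fleet, and Section 4 the growing fleet. Section 5 concludes.

## 2 Choosing identifiers at random

In this section all costs are at most 1.

### 2.1 Computing a lower bound on the optimum

**Definition 1 (sufficient fleet).** An integer $n$ is *sufficient at event $t$* if $n\ge\max_{e\le t}a_e$ and every $f:\{0,\dots,t\}\to\mathbb R_{\ge0}$ with $f(0)=0$ satisfies
$$
\sum_{i:\,l_i\le t}c_if(l_i)\le\sum_{e=1}^{t}(n-a_{e-1})\big(f(e)-f(e-1)\big)^++\sum_{i:\,r_i\le t}\big(f(r_i)-f(l_i)\big)^+. \tag{1}
$$
Let $\mu(t)$ be the least such integer. Every larger integer is also sufficient at $t$.

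**Lemma 1.** *We have $\sum_{i:\,l_i\le t}c_i\le\mu(t)\le\mathrm{OPT}$. The function $\mu$ is nondecreasing and changes only at launches. For rational costs, $\mu(t)$ is computable in polynomial time from the first $t$ events.*

*Proof.* Taking $f=1$ on $\{1,\dots,t\}$ gives the first inequality.

For the second, take an optimal schedule and put $n=\mathrm{OPT}$. For each drone, list $0$ and every event $e\le t$ such that the drone is idle just before or just after $e$. Two consecutive entries are either a pair $(e-1,e)$ between which the drone is idle, or a pair $(l_i,r_i)$ for one of its requests. The right side of (1) is therefore the sum, over all drones, of the increases of $f$ along their lists. For one drone, these increases add up to at least the maximum of $f$ on its list. Its load is at most 1, so this maximum is at least its contribution to the left side.

Extending $f$ by $f(t+1)=0$ changes neither side of (1). Hence $\mu(t)\le\mu(t+1)$. A landing adds nothing to the left side and only nonnegative terms to the right, so it does not increase $\mu$.

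Finally, (1) is homogeneous in $f$. To test a given $n$, minimize the right side minus the left over $0\le f\le1$. This is a linear program, and only values $n\le t$ need to be tested. ∎

### 2.2 The load of one identifier

Suppose identifiers are created according to a fixed timetable, either initially or immediately before launches. An identifier is *free* if no request in flight has it. Assume that one is free at every launch, and give each request a uniformly random free identifier.

Fix $t_0\ge0$, all choices up to event $t_0$, and an identifier $x$ that exists by then. We describe the later location of $x$ by a probability vector $q$. It has one coordinate for each request in flight, equal to the probability that this request has $x$. If $d$ identifiers are free, it also has $d$ *free coordinates*, which share equally the probability that $x$ is free. The vector evolves as follows.

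1. At a launch, one free coordinate becomes the coordinate of the new request. No value changes.
2. At a landing, the request's coordinate and the free coordinates are all replaced by their average.
3. At a creation, a zero coordinate is appended and averaged with the free coordinates.

A *block* is a set of consecutive events.

**Lemma 2.** *Let $k\ge0$ be an integer and let $V>0$. Consider $J$ disjoint blocks after $t_0$, and suppose the requests launched in them have total cost at most $V$. Suppose that in each block the number of identifiers is constant and at least $\mu(t)+k$, where $t$ is the block's last event. Then the expected cost that $x$ receives in these blocks is at most*
$$J+2+3\sqrt{V/(k+1)}.$$

*Proof.* Put $w=\lceil\sqrt{(k+1)V}\rceil$ and $\varphi(z)=(z-1/w)^+$. For a launch $e$, let $p(e)$ be the value of the new request's coordinate. For a landing $e$, let $p(e)$ be the average produced by the landing. In both cases, the free coordinates just after $e$ have value $p(e)$. Define the *gain* of a landing as the sum, over all coordinates, of $(\varphi(\text{new value})-\varphi(\text{old value}))^+$.

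*Step 1: bounding the load by the gain.* Let $\{s,\dots,t\}$ be a block with $n$ identifiers. Let $q^\circ$ be the vector just before event $s$, after any creations. Apply (1) with $f(e)=\varphi(p(e))$ in the block and $f(e)=0$ before it. Only terms belonging to events of the block can be nonzero.

The $n-a_{e-1}$ coordinates that are free just before $e$ all have value $p(e)$ afterwards. For $e>s$, term $e$ of the first sum on the right is thus their total increase in $\varphi$. For $e=s$, it is at most this increase plus their $\varphi$-values in $q^\circ$.

Likewise, the term of a request $i$ in the second sum is the increase in $\varphi$ of its coordinate if $l_i\ge s$. If $l_i<s$, it is at most this increase plus the coordinate's $\varphi$-value in $q^\circ$.

Each coordinate of $q^\circ$ is used at most once, and these coordinates sum to 1. Hence
$$
\sum_{i:\,s\le l_i\le t}c_i\,\varphi(p(l_i))\le1+(\text{total gain of the block}). \tag{2}
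$$

*Step 2: bounding the gain.* Sort the coordinates as $q_{(1)}\ge q_{(2)}\ge\cdots$ and let
$$\Psi(q)=\sum_j(w+1-j)^+\,q_{(j)}\in[0,w].$$
This is the sum, over $j=1,\dots,w$, of the total of the $j$ largest coordinates, padding with zeros if necessary. It is convex and symmetric, so averaging never increases it. Appending a zero does not change it.

Consider a landing in a block, with $d$ free coordinates before it. Then $d\ge k$. The gain is zero unless $d\ge1$ and the request's coordinate differs from the free ones, so assume both. Perform the averaging continuously, moving mass from the higher side to the lower side and keeping the $d$ free coordinates equal. Throughout, $\Psi$ is nonincreasing. The gain equals the mass moved while the receiving side has value above $1/w$.

At those moments all $d+1$ coordinates exceed $1/w$, so their ranks are less than $w$. Except at finitely many moments, the $d$ free coordinates are tied with no others and so have consecutive ranks. The mean rank of the receiving side then exceeds that of the giving side by at least $(d+1)/2$. Thus the landing decreases $\Psi$ by at least $(k+1)/2$ times its gain. The total gain of all blocks is at most $2w/(k+1)$.

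*Step 3: combining the bounds.* Request $i$ receives $x$ with probability $p(l_i)\le1/w+\varphi(p(l_i))$. By (2), the expected cost is at most
$$\frac Vw+J+\frac{2w}{k+1}\le J+2+3\sqrt{\frac V{k+1}}.\qquad∎$$

Lemma 2 holds after every history. The following discrete form of Khas'minskii's lemma [14] turns such a statement into a tail bound.

**Lemma 3.** *Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration $(\mathcal F_t)_{t=0}^T$, and let $Y_t=\sum_{j>t}X_j$. If $L\ge1$ and $\mathbb E[Y_t\mid\mathcal F_t]\le L$ for all $t$, then $\mathbb E[e^{Y_0/(4L)}\mid\mathcal F_0]\le2$.*

*Proof.* Put $\gamma=1/(4L)$. We show $\mathbb E[e^{\gamma Y_t}\mid\mathcal F_t]\le2$ by backward induction, starting from $Y_T=0$. Telescoping gives
$$e^{\gamma Y_t}=1+\sum_{j>t}(e^{\gamma X_j}-1)e^{\gamma Y_j}\le1+2\gamma\sum_{j>t}X_je^{\gamma Y_j}.$$
Condition term $j$ first on $\mathcal F_j$. The conditional expectation given $\mathcal F_t$ is then at most $1+4\gamma L=2$. ∎

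## 3 Drone scheduling with a fixed fleet

**Definition 2 (Fixed-Fleet Drone Scheduling).** There are $m\ge2$ drones, and at most $m$ requests are in flight at any time. The goal is to construct a schedule online that minimizes the maximum load. An algorithm is $R$-competitive if its expected maximum load is at most $R$ times that of the best offline schedule on $m$ drones.

### 3.1 The algorithm

Algorithm RandomDrone gives each request to a uniformly random idle drone. With the idle drones kept in an array, it uses one random index per launch and $O(1)$ further time per event.

**Lemma 4.** *RandomDrone is $O(\sqrt{m\log m})$-competitive.*

*Proof.* The algorithm ignores the costs, so we may scale them to make the optimal maximum load 1. Then $\mu(t)\le m$ for all $t$, and the total cost is at most $m$. The drones play the role of identifiers.

Let $\lambda=\lceil\log_2m\rceil$. Cut the events into at most $\lambda$ blocks, ending a block as soon as its cost reaches $m/\lambda$ and letting block $\lambda$ take whatever remains. Each block has cost at most $m/\lambda+1\le2m/\lambda$.

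Apply Lemma 2 with $J=1$ and $k=0$. After any history, a drone receives expected cost at most $L=3+3\sqrt{2m/\lambda}$ in the rest of a block. Let $Z_x$ be the final load of drone $x$. Applying Lemma 3 to the blocks one after another gives $\mathbb E\,e^{Z_x/(4L)}\le2^\lambda\le2m$. By Jensen's inequality,
$$\mathbb E\max_xZ_x\le4L\ln\sum_x\mathbb E\,e^{Z_x/(4L)}\le4L\ln(2m^2)=O(\sqrt{m\log m}).\qquad∎$$

### 3.2 Lower bounds

We build instances from *layers*. Before each layer, $m$ *holding requests* of cost zero are in flight. A drone has *position* $j$ if its holding request is the $j$-th to land. Put $H=m+1$. The initial holding requests land at times $H+1,\dots,H+m$.

Layer $t$ partitions the positions into singletons and pairs of consecutive positions. Each group acts within time $1/4$ after its last landing, as follows.

- *Singleton $\{j\}$ with work $c$.* A request of cost $c$ is launched and lands. Then a holding request with landing time $(t+1)H+j$ is launched.
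- *Pair $\{j,j+1\}$.* A holding request with landing time $(t+1)H+j+\frac12$ is launched. Then a second one is launched, with landing time either $(t+1)H+j$ or $(t+1)H+j+1$.

Positions not mentioned in a layer are singletons with work zero. Holding requests land at distinct multiples of $1/2$, so only a group's own drones are idle when it acts. The drone of a singleton therefore receives the work and keeps its position. The drones of a pair either keep their positions or swap them.

An offline schedule can choose either outcome at every pair. An online algorithm must assign the first request before it sees the second, and the second landing time then decides the outcome. This has two consequences.

- **(A)** Against a deterministic algorithm, the adversary can dictate every outcome.
- **(B)** If the second landing times are chosen by independent fair coins, then under every online algorithm the pairs swap independently with probability $1/2$.

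**Lemma 5.** *The optimal deterministic competitive ratio is $m$.*

*Proof.* For $j=1,\dots,m$, use a layer with work 1 at position $j$, followed, if $j<m$, by a layer with the pair $\{j,j+1\}$. By (A), the adversary can force every online pair to swap, so one drone receives load $m$. The offline schedule never swaps and has maximum load 1.

Conversely, no load exceeds the total cost, which is at most $m$ times the optimum. ∎

**Lemma 6.** *For all sufficiently large $m$, every randomized algorithm has competitive ratio at least $\frac15\sqrt{m\ln m}$.*

*Proof.* Let $w=2\lceil\sqrt{5m/\ln m}\,\rceil<m$. The instance has $2m$ rounds, each consisting of two layers. The *exchange layer* of round $t$ has the pairs $\{z,z+1\}$ with $1\le z<m$ and $z\equiv t\pmod2$, with fair coins as in (B). The *work layer* that follows has work $1/(2w)$ at each of the positions $1,\dots,w$.

*The offline schedule.* Swap at every pair. A drone then moves one position per round until it reaches an end, waits one round, and reverses direction. Its motion has period $2m$ and visits every position twice per period. Every drone thus receives load exactly 1, which is optimal.

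*One online drone.* Call a drone a *survivor* if its position is at most $w$ in all $2m$ work layers. A survivor has load $m/w$.

For a fixed drone, let $z_t$ be the unique integer $z\equiv t\pmod 2$ such that its position before round $t$ is in $\{z,z+1\}$. If $1\le z_t\le w$, then by (B), $z_{t+1}=z_t\pm1$ with equal probabilities. If $z_t=0$, then $z_{t+1}=1$. In both cases, its position in the work layer of round $t$ is $\max\{z_t,z_{t+1}\}$. So the drone survives on the event $A$ that $z_1,\dots,z_{2m+1}\le w$.

Let $\alpha=\pi/(2w+2)$. For $0\le z\le w$ we have
$$\mathbb E[\cos(\alpha z_{t+1})\mid z_t=z]=\cos\alpha\,\cos(\alpha z),$$
and $\cos(\alpha(w+1))=0$. For a drone starting at a position at most $w/2$, it follows that
$$
\Pr[A]\ge\mathbb E[\mathbf 1_A\cos(\alpha z_{2m+1})]=\cos(\alpha z_1)\cos^{2m}\alpha\ge\frac{e^{-5m/w^2}}{\sqrt2}\ge\frac{m^{-1/4}}{\sqrt2}.
$$
Here we used $\cos\alpha\ge e^{-\alpha^2}$ for $0\le\alpha\le1$. The number $S$ of survivors therefore satisfies $\mathbb ES\ge wm^{-1/4}/(2\sqrt2)$, which tends to infinity.

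*Two online drones.* We show that the survival events are pairwise negatively correlated, following the comparison argument for the symmetric exclusion process [17, Ch. VIII]. Let $g_t(j)$ be the probability that a drone at position $j$ before round $t$ stays within positions $1,\dots,w$ in all remaining work layers. For $j\ne j'$, let $G_t(j,j')$ be the probability that the drones at $j$ and $j'$ both do so. We claim that
$$G_t(j,j')\le g_t(j)\,g_t(j').$$

For $t=2m+1$ both sides are 1. Assume the claim for $t+1$, and put $u(j)=\mathbf 1[j\le w]\,g_{t+1}(j)$. If $P,P'$ are the two positions after the exchange layer of round $t$, then $G_t(j,j')\le\mathbb E[u(P)u(P')]$. When $j$ and $j'$ are in different groups, $P$ and $P'$ are independent, so this expectation equals $g_t(j)g_t(j')$. When they form a pair, it equals
$$u(j)u(j')\le\Big(\frac{u(j)+u(j')}2\Big)^2=g_t(j)g_t(j').$$
This proves the claim.

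Consequently $\operatorname{Var}S\le\mathbb ES$, and $\Pr[S=0]\le1/\mathbb ES=o(1)$. The expected maximum load is at least
$$(1-o(1))\frac mw=(1-o(1))\sqrt{\frac{m\ln m}{20}}.$$
By averaging, this also holds for some fixed outcome of the instance's coins. ∎

Lemmas 4, 5 and 6 give the first main result.

**Theorem 1.** *The optimal competitive ratio of Fixed-Fleet Drone Scheduling is $m$ for deterministic algorithms and $\Theta(\sqrt{m\log m})$ for randomized algorithms against an oblivious adversary.*

The theorem remains true if all requests must have the same positive cost, so that loads simply count flights. Give each holding request cost $\eta$, and replace work $c$ by $c/\eta$ consecutive requests of cost $\eta$. Only one drone is available for these requests. Then let $\eta\to0$ along values for which $c/\eta$ is an integer.

## 4 Online drone scheduling with larger batteries

**Definition 3 (Online Drone Scheduling with battery $b$).** All costs lie in $[0,1]$. The algorithm may introduce drones at any time and must keep every load at most $b\ge1$. Let $\mathrm{ALG}$ be the number of drones it uses. It has *asymptotic ratio* $R$ if, for some constant $\beta$, every instance satisfies $\mathbb E[\mathrm{ALG}]\le R\cdot\mathrm{OPT}+\beta$. The optimum still has battery 1.

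Let $R_{\rm det}(b)$ and $R_{\rm rand}(b)$ be the infima of the deterministic and randomized asymptotic ratios. The case $b=1$ is the problem of [11].

### 4.1 Deterministic algorithms

**Theorem 2.** *For $b\ge1$ we have $R_{\rm det}(b)\ge1+1/b$. For $b>1$ we have $R_{\rm det}(b)\le1+1/(b-1)$.*

*Proof.* The upper bound is the usual analysis of coloring followed by packing [11, 13]. Give each request the smallest free identifier, which uses at most $\mathrm{OPT}$ identifiers. For each identifier use *next-fit*: keep one current drone, and retire and replace it when a request does not fit. A retired drone has load greater than $b-1$, so at most $\mathrm{OPT}/(b-1)$ drones are retired.

For the lower bound, fix an integer $g\ge1$ and give every request cost $1/(g+1)$. The adversary maintains a time window and issues its middle third as the next request. After the assignment, it declares the request *long* or *short*. For a long request, the new window is the request's interior. For a short request, it is the last third of the old window. Thus all later requests overlap a long request, and all later requests come after a short one.

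Let $P$ and $S$ count the long and short requests so far. A request is declared long exactly when it is given to a previously unused drone and $P<\lfloor S/g\rfloor$. Call a moment *balanced* if $P=\lfloor S/g\rfloor$.

Since $P\le S/g$ always holds, $S$ grows without bound. Balanced moments occur infinitely often. Otherwise, from some point on every new drone would receive a long request, and finitely many drones would have to serve all the short ones.

At a balanced moment, the $P$ drones with long requests have served nothing else. Hence
$$\mathrm{ALG}\ge P+\frac{gP}{(g+1)b}.$$
Offline, drone $j\le P$ serves the $j$-th group of $g$ short requests and then the $j$-th long request. One more drone serves the remaining short requests, so $\mathrm{OPT}\le P+1$. Let $P\to\infty$ and then $g\to\infty$. ∎

### 4.2 Lower bounds for randomized algorithms

**Theorem 3.** *For every $b\ge1$ we have $R_{\rm rand}(b)\ge1+1/(3b^2)$. Moreover, $R_{\rm rand}(1)\ge2$.*

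*Proof.* Suppose that $\mathbb E[\mathrm{ALG}]\le(1+\varepsilon)\mathrm{OPT}+\beta$ with $\varepsilon\ge0$. Put $h=\lfloor b\rfloor$, and let $w$ be a large integer. The instance has $T=2h$ rounds, each with three steps.

1. A sequence of $w$ disjoint requests of cost 1 is served.
2. Then $w$ holding requests of cost zero are launched.
3. While these are in flight, $w$ *permanent* requests of cost zero are launched. The holding requests then land. The permanent ones land only after the last round.

Consider the prefix ending with step 2 of round $t$. Its optimum is at most $tw$. Indeed, for each $j<t$, a group of $w$ drones serves the unit and permanent requests of round $j$. One further group serves all the holding requests and the unit requests of round $t$.

At the end of this prefix, $tw$ requests are in flight. So the number $K_t$ of used online drones that are idle at that moment satisfies $\mathbb EK_t\le\varepsilon tw+\beta$.

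After step 2 of round $T$, count the drones that have served a unit request. At most $w$ of them are on holding requests, and at most $K_T$ are idle. At most $K_j$ are on permanent requests of round $j<T$, because any such drone was used and idle after step 2 of that round. A drone serves at most $h$ unit requests, so
$$Tw\le h\Big(w+\sum_{t=1}^TK_t\Big).$$
Take expectations and let $w\to\infty$. This gives $2\le1+\varepsilon h(2h+1)$, and hence $\varepsilon\ge1/(3b^2)$.

For $b=1$ we use a randomized form of the binary search on item sizes known from bin packing with cardinality constraints [3]. Fix $\delta\in(0,1)$ and an integer $T$. Issue $T$ disjoint rounds, each of $m$ pairwise overlapping requests, and put $N=Tm\ge3$. Let $\sigma_1,\dots,\sigma_N$ be independent signs with $\Pr[\sigma_i=1]=\delta$. Define
$$y_i=2^N+\sum_{j<i}\sigma_j2^{N-j}\ge1,\qquad c_i=N^{-y_i},\qquad\theta=N^{-y_{N+1}}.$$
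The integer $y_{N+1}-y_i$ is nonzero and has sign $\sigma_i$. If $\sigma_i=1$, then $c_i>\theta$, and we call request $i$ *heavy*. Otherwise $c_i\le\theta/N$. Finish the instance with $m$ disjoint requests of cost $1-\theta>1/2$.

Call a drone *spoiled* once it has served a heavy request. The assignment of request $i$ is independent of $\sigma_i$. If $X$ drones are spoiled before a round, the round therefore spoils at least $\delta(m-X)$ more in expectation. The final requests need $m$ distinct unspoiled drones. Thus $\mathbb E[\mathrm{ALG}]\ge(2-(1-\delta)^T)m$.

Offline, $m$ drones serve all requests that are not heavy. The heavy requests have total cost at most 1, so they need only as many drones as their largest number in one round. Hence $\mathbb E[\mathrm{OPT}]\le(1+\delta)m+o(m)$. Let $m\to\infty$, then $T\to\infty$, and then $\delta\to0$. ∎

### 4.3 Improved algorithm using random identifiers

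We keep the two-level structure of [11], but choose the identifier at random and maintain slightly more than $\mu(t)$ identifiers. Growth of the fleet creates a difficulty: every creation ends a block, and Lemma 2 charges one unit per block. We handle this by creating some identifiers at random times, at a rate proportional to the cost being served. An entropy argument bounds the load while these creations are under way, and the remaining launches form few blocks.

Fix $0<\varepsilon\le1/10$ and put
$$\Lambda=\ln(12/\varepsilon),\qquad\rho=\sqrt{\varepsilon\Lambda}<1,\qquad L=7\sqrt{\Lambda/\varepsilon}.$$
Let $M_0=1$ and $M_{s+1}=M_s+\lceil\varepsilon M_s\rceil$. Identifiers are numbered in order of creation.

> **Algorithm RandomId**, at the launch of request $i$:
>
> 1. Let $s$ be the least index with $M_s\ge\mu(l_i)$.
> 2. Create identifiers until there are at least $M_{s+1}$.
> 3. If there are fewer than $M_{s+2}$, toss a coin with success probability $\rho c_i$. On success, create one more identifier.
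> 4. Give the request a uniformly random free identifier.
> 5. Assign it to a drone of that identifier by next-fit with capacity $b$.

**Lemma 7.** *RandomId always produces a feasible schedule, in polynomial time per request. At every event $t$, the number of identifiers is between $\mu(t)+\lceil\varepsilon\mu(t)\rceil$ and $(1+4\varepsilon)\mu(t)+4$.*

*Proof.* The number of identifiers lies in $[M_{s+1},M_{s+2}]$. The lower bound follows from $M_s\ge\mu(t)$. If $s=0$, then $M_2=3$. Otherwise $M_{s-1}<\mu(t)$, and three applications of $M_{j+1}\le(1+\varepsilon)M_j+1$ give the upper bound.

Since $\mu(t)\ge a_t$, a free identifier always exists. Requests with the same identifier are disjoint, and next-fit respects the battery. The running time follows from Lemma 1. ∎

A *stage* consists of the launches with the same value of $s$. For $D=1,2,4,\dots$, *epoch $D$* consists of the events $t$ with $D/2<\mu(t)\le D$.

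**Lemma 8.** *Let $t_0$ be an event of an epoch, or the index immediately before its first event. Given any history up to $t_0$, each identifier $x$ receives expected cost at most $L$ in the rest of the epoch.*

*Proof.* Assume first that $x$ exists at $t_0$. Put $k=\lceil\varepsilon D/2\rceil$. By Lemmas 1 and 7, the epoch has total cost at most $D$, and at each of its events $t$ there are between $\mu(t)+k$ and $6D$ identifiers. At a launch, the lower bound already holds after line 2.

The coins do not depend on the choices in line 4. Conditioning on all the coins therefore fixes a creation timetable, and the vector $q$ of Section 2.2 is defined. We consider only launches after $t_0$ in this epoch. Call a launch *open* if a coin is tossed for it, and *closed* otherwise.

*Closed launches.* Once a launch is closed, all later launches of its stage are closed. The closed launches of a stage thus span a block with a constant number of identifiers. Let $J$ be the number of these blocks.

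At the first launch of a stage, line 2 leaves exactly $M_{s+1}$ identifiers. A stage that begins after $t_0$ therefore needs $M_{s+2}-M_{s+1}\ge k$ successful coins before it has a closed launch. At most one of the stages under consideration begins earlier. The expected number of successes is at most $\rho D$, so
$$\mathbb EJ\le1+\rho D/k\le1+2\rho/\varepsilon.$$
By Lemma 2, the expected cost that $x$ receives from closed launches is at most
$$3+2\rho/\varepsilon+3\sqrt{2/\varepsilon}. \tag{3}$$

*Open launches.* Let $p_i$ be the value of the free coordinates after line 2 for request $i$. Given the history up to $t_0$, this value is determined by the earlier coins, and so is whether the launch is open. Line 3 can only lower the free coordinates. The expected cost that $x$ receives from open launches is therefore at most
$$
\mathbb E\sum_{i\text{ open}}c_ip_i=\frac1\rho\,\mathbb E\sum_{i\text{ successful}}p_i. \tag{4}
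$$

We bound the last sum for every outcome of the coins. The entropy $-\sum_jq_j\ln q_j$ never decreases under averaging. A success with $d\ge1$ free coordinates increases it by
$$d\,p_i\ln(1+1/d)\ge p_i/2.$$
Consider the first launch with $p_i>0$; if there is none, the sum is zero. No earlier launch after $t_0$ could have received $x$, so the location of $x$ is certain, and $x$ is free. At that moment $q$ is uniform on at least $k$ coordinates and has entropy at least $\ln k$. Within the epoch, the entropy never exceeds $\ln(6D)$. Hence
$$\sum_{i\text{ successful}}p_i\le2\ln(6D/k)\le2\Lambda,$$
and (4) is at most $2\Lambda/\rho$.

If $x$ does not exist at $t_0$, wait for the launch at which it is created. It receives cost at most 1 there, and the preceding bounds apply from that event on. In all cases the expected cost is at most
$$4+\frac{2\rho}\varepsilon+\frac{2\Lambda}\rho+3\sqrt{\frac2\varepsilon}=4+4\sqrt{\frac\Lambda\varepsilon}+3\sqrt{\frac2\varepsilon}\le L,$$
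where we used $\varepsilon\le1/10$ and $\Lambda\ge\ln120$. ∎

**Theorem 4.** *Let $0<\varepsilon\le1/10$ and $b\ge168\,\varepsilon^{-1/2}\ln^{3/2}(12/\varepsilon)$. Against an oblivious adversary, RandomId satisfies*
$$\mathbb E[\mathrm{ALG}]\le(1+7\varepsilon)\,\mathrm{OPT}+5.$$
*Consequently, as $b\to\infty$,*
$$1+\frac1{3b^2}\le R_{\rm rand}(b)\le1+O\Big(\frac{\log^3b}{b^2}\Big).$$

*Proof.* Put $m=\mathrm{OPT}$. At most $n^*=(1+4\varepsilon)m+4$ identifiers are created, and each has at most one current drone. It remains to count the retired drones.

Call epoch $D$ *early* if $D\le\varepsilon m$, and *late* otherwise. A retired drone has load greater than $b-1\ge2b/3$. It therefore has load at least $b/3$ from early epochs or at least $b/3$ from late epochs. By Lemma 1, the early epochs have total cost at most $\varepsilon m$. There are thus at most $3\varepsilon m/b\le\varepsilon m$ retired drones of the first kind.

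A nonempty late epoch has $\varepsilon m<D<2m$, so there are at most $\log_2(4/\varepsilon)$ of them. Let $Z_x$ be the cost that identifier $x$ receives in late epochs, with $Z_x=0$ if $x$ is never created. Applying Lemmas 8 and 3 to these epochs one after another gives
$$\mathbb E\,e^{Z_x/(4L)}\le4/\varepsilon.$$
The hypothesis on $b$ says that $b\ge24L\Lambda$. By Markov's inequality, the expected number of retired drones of the second kind belonging to $x$ is at most
$$
\sum_{j\ge1}\Pr[Z_x\ge jb/3]\le\frac4\varepsilon\sum_{j\ge1}e^{-jb/(12L)}\le\frac4\varepsilon\sum_{j\ge1}\Big(\frac\varepsilon{12}\Big)^{2j}\le\varepsilon.
$$
Therefore
$$\mathbb E[\mathrm{ALG}]\le(1+\varepsilon)n^*+\varepsilon m\le(1+7\varepsilon)m+5.$$

For large $b$, the choice $\varepsilon=8\cdot168^2\,(\ln b)^3/b^2$ satisfies the hypothesis. The lower bound is Theorem 3. ∎

## 5 Conclusion

We have measured how much battery an online dispatcher needs in order to save drones. With exactly the offline fleet of $m$ drones, the expected maximum load must grow by a factor $\Theta(\sqrt{m\log m})$, and uniformly random dispatch achieves this. For an asymptotic fleet overhead of $\varepsilon$, the required battery factor is $\Theta(1/\varepsilon)$ for deterministic algorithms and $\varepsilon^{-1/2}$, up to logarithmic factors, for randomized ones.

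Several questions remain. The factor $\log^3b$ in Theorem 4 may be removable by an algorithm that takes the current loads into account. The constants in that theorem are large, and the exact ratios for small $b$, including $b=1$, are not determined here. It would also be interesting to find the randomized trade-off when the offline fleet size is known and the dispatcher has a few spare drones.
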